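\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}

\title[Logarithmic surcharges under en-route rerouting]{Logarithmic Surcharges for Inducing Socially Optimal Traffic Loads under En-Route Rerouting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Can tolls computed link by link bring a network to its social optimum when travelers reconsider their route at every junction? We study this question, raised by Maheshwari, Kulkarni, Wu and Sastry, in a model where loads move from link to link and travelers respond myopically to current costs. Their marginal-cost update can be unstable for every step size, even with identical linear latencies. One added term repairs it: the change in the logarithm of the load, times a gain proportional to the largest number of links left to travel. Suppose that latencies are smooth, increasing and convex, that the links open to each destination form an acyclic network, and that loads are counted and tolled by destination. Above an explicit gain, the continuous-time link loads converge from every positive initial state to the entropy-perturbed social optimum. No separation of timescales is needed. The same gain serves every logit parameter, including exact best response, where the limit minimizes total latency. For a finite logit parameter, the stochastic updates have asymptotic mean-square error at most proportional to their step size. For one destination, a variant without tuning parameters works on links of finite capacity under any feasible demand. Finally, the logarithm is the only smooth increasing cost shape that is stable on all single-destination acyclic networks, and with two destinations no smooth marginal-cost controller that sees only total loads is stable for all logit parameters.
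\end{abstract}

\maketitle

\section{Introduction}

Drivers who follow a navigation service do not commit to a route. At each junction they take the turn that looks best given current travel times and tolls. A tolling scheme for such drivers must make the efficient traffic pattern an equilibrium, and it must also make the traffic settle there.

Maheshwari, Kulkarni, Wu and Sastry \cite{MKWS} analyzed both requirements on parallel links. In their model, travelers arrive and leave at random and choose links by a logit rule, while each toll drifts slowly toward the marginal external cost of its link. Loads and tolls then concentrate near the social optimum. The first question they left open concerns general networks, where travelers may revise their routes at intermediate nodes.

The difficulty is a delay. A traveler chooses a corridor because a link far ahead is empty, but adds to the load of that link only later. In the meantime, others make the same choice. We show that the resulting oscillation can destabilize the update of \cite{MKWS}, whatever its step size.

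We propose to add one term to that update. The toll $P_i$ on a link with load $X_i$ and latency $\ell_i$ becomes
\[
P_i(n+1)=(1-a)P_i(n)+aX_i(n)\ell_i'(X_i(n))+\gamma\rho_i\log\frac{X_i(n+1)}{X_i(n)},
\]
where $\rho_i$ is the largest number of links on a route that starts with link $i$. The new term is a surcharge on a growing load and a rebate on a shrinking one, and it vanishes in steady state. With several destinations, it is computed separately for each of them.

Assume that the admissible links of each destination are acyclic, that latencies are smooth, increasing and convex, and that $\gamma$ exceeds an explicit threshold. We show that the continuous-time link loads converge globally to the perturbed social optimum (Theorem~\ref{thm:main}). Neither the threshold nor our bound on the cumulative loss depends on the logit parameter $\beta$, and the result includes exact best response. For finite $\beta$, the stochastic updates have asymptotic mean-square error $O(\mu)$ at any fixed ratio of the toll step $a$ to the load step $\mu$ (Theorem~\ref{thm:stoch}). For a single destination, we also treat links whose outflow saturates. There the gain can be set to $2\rho_i$ for every network and every feasible demand (Theorem~\ref{thm:cap}). Theorem~\ref{thm:neg} gives converse results on the logarithm and on counting by destination.

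The proof has three ingredients. \emph{(i)} We compare the actual load with the \emph{planned flow}, the steady flow that the current turning ratios would produce. The planned flow is a supergradient of the travelers' cost-to-go. \emph{(ii)} Passing through a junction cannot increase the relative entropy between planned and actual flows. \emph{(iii)} With a logarithmic surcharge, the derivative of a duality gap is bounded by differences of these relative entropies. The differences sum to a negative quantity when the gains decrease along routes. The turning ratios are never differentiated, which is why $\beta$ drops out.

The closest results on dynamic tolling restrict how fast routes or tolls change, or omit the propagation of traffic. Como and Maggistro \cite{CM}, building on \cite{CSADF}, model propagation between one origin and one destination. They show that feedback marginal-cost tolls bring the flow near the optimum when path preferences change slowly. Chiu, Maheshwari, Su and Sastry \cite{CMSS} extend the two-timescale update of \cite{MKWS} to node-by-node choice, with flows that adjust at once to the choice probabilities. The framework of \cite{MKWS2} also uses two timescales, and takes convergence under fixed incentives as a hypothesis. That hypothesis can fail in our setting.

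Oscillations caused by real-time or outdated route information are well documented \cite{BP,Krall}, and our instability calculation is a form of the secant condition \cite{Thron}. Our travelers follow the choice model of Markovian traffic equilibrium \cite{Aka,BC}. For $\beta=\infty$ they behave as in the instantaneous dynamic equilibria of Graf, Harks and Sering \cite{GHS}, although our link model is different. Tolls for travelers who foresee future congestion are studied in \cite{GHSch}. We know of no earlier distributed toll with a global guarantee, uniform in $\beta$, for propagating traffic with en-route choice.

Several of our tools have precedents. Derivative action stabilizes learning in games \cite{SA} and multipath routing \cite{PM}, and proximal terms serve a similar purpose in \cite{LS}. A dual objective is used as a potential for fluid queues in \cite{CCO}, and entropy is used for fluid networks in \cite{Bra}. Our gain condition involves smoothness relative to entropy, in the sense of \cite{BBT}.

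Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:results} states the results and the ideas behind them, Sec.~\ref{sec:example} works through an example, and Sec.~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\subsection*{Notations}
For $u,w\ge0$, let $\kl(u,w)=u\log(u/w)-u+w$, with $\kl(0,w)=w$ and $\kl(u,0)=\infty$ for $u>0$. For vectors, $\KL(u\|w)=\sum_i\kl(u_i,w_i)$. We write $\|\cdot\|$ for the Euclidean norm and $\log^+=\max\{\log,0\}$. A fixed point is \emph{linearly unstable} if its Jacobian has an eigenvalue with positive real part.

\section{Model}\label{sec:model}

Consider a directed network with any number of origins and destinations. The latency $\ell_e:[0,\infty)\to[0,\infty)$ of link $e$ is $C^2$, strictly increasing and convex. Its total latency, marginal-cost toll and marginal social cost are
\[
T_e(x)=x\ell_e(x),\qquad \tau_e(x)=x\ell_e'(x),\qquad m_e=T_e'=\ell_e+\tau_e .
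\]

Travelers bound for a destination use an acyclic set of admissible links leading to it. An \emph{arc} is a pair consisting of a destination and one of its admissible links. Taking a separate copy of the nodes for each destination, the set $\A$ of arcs forms a finite acyclic graph whose sinks are the destinations. With one destination, arcs and links coincide.\footnote{We use only that the arcs form an acyclic graph and that each arc lies on a link. To allow all routes of bounded length in a network with cycles, one can let arcs, and hence counts and tolls, also record the number of links already traveled.}

We write $i\in e$ if arc $i$ lies on link $e$, and $z_e=\sum_{i\in e}z_i$ for $z\in\R^\A$. The arcs entering and leaving node $v$ are $\In(v)$ and $\Out(v)$. The head of $i$ is $i^+$, and $i\to j$ means $j\in\Out(i^+)$. The \emph{rank} $\rho_i$ is the largest number of arcs on a path starting with $i$, so that
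\[
\rho_j\le\rho_i-1\quad\text{whenever } i\to j .
\]
Let $k=\max_i\rho_i$. Each non-sink node has a demand $\lambda_v\ge0$, and $\Lambda=\sum_v\lambda_v$. We discard nodes that cannot be reached from a node with positive demand.

At step $n$, arc $i\in e$ has load $X_i(n)>0$, toll $P_i(n)$, and cost $\ell_e(X_e(n))+P_i(n)$. Every traveler who reaches a node chooses the next arc using the current costs.

\begin{definition}[\textbf{Perturbed best response at nodes}]\label{def:br}
Let $c\in\R^\A$ and $\beta\in(0,\infty)$. Set $V=0$ at sinks. At any other node $v$, the cost-to-go and the turning ratios are
\[
V_v=-\frac1\beta\log\sum_{j\in\Out(v)}\exp\big(-\beta(c_j+V_{j^+})\big),\qquad
\pi_j=\exp\big(-\beta(c_j+V_{j^+}-V_v)\big).
\]
For $\beta=\infty$, $V_v=\min_{j\in\Out(v)}(c_j+V_{j^+})$, and $(\pi_j)_{j\in\Out(v)}$ is any probability vector supported on the minimizers.
\end{definition}

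At step $n+1$, a mass $\mu\lambda_v\zeta_v(n+1)$ arrives at $v$, and arc $i$ discharges a fraction $\mu\xi_i(n+1)$ of its load to its head. The vectors $(\zeta(n),\xi(n))$ are i.i.d. Their entries have mean one and lie in $[1/\theta,\theta]$ for a fixed $\theta\ge1$. Thus, for $j\in\Out(v)$,
\begin{equation}\tag{Update-$X$}\label{eq:X}
\begin{aligned}
X_j(n+1)={}&\big(1-\mu\xi_j(n+1)\big)X_j(n)\\
&+\mu\pi_j(n)\Big(\lambda_v\zeta_v(n+1)+\sum_{i\in\In(v)}\xi_i(n+1)X_i(n)\Big).
\end{aligned}
\end{equation}
The toll on arc $i\in e$ follows
\begin{equation}\tag{Update-$P$}\label{eq:P}
P_i(n+1)=(1-a)P_i(n)+a\,\tau_e(X_e(n))+\gamma\rho_i\log\frac{X_i(n+1)}{X_i(n)} .
\end{equation}
On parallel links with $\gamma=0$, these are the dynamics of \cite{MKWS}, scaled so that the steady demand does not depend on $\mu$. Each toll uses only measurements on its own link.

Let $\epsilon=a/\mu>0$, which need not be small. Fix any $\bar x>\theta^2k^2\Lambda$. We will see that all link loads eventually lie below $\bar x$. Our condition on the gain is
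\begin{equation}\label{eq:gain}
\gamma\ge(1+\epsilon)L,\qquad\text{where}\quad L=\max_e\max_{0\le x\le\bar x}x\,m_e'(x).
\end{equation}
To meet it, the authority needs only an upper bound on total demand, and no knowledge of $\beta$.

\section{Main Results}\label{sec:results}

Sec.~\ref{sec:ode} treats the mean dynamics and Sec.~\ref{sec:stoch} the stochastic updates. Sec.~\ref{sec:cap} turns to links of finite capacity, and Sec.~\ref{sec:neg} gives the converse results.

\subsection{Continuous-time dynamical system}\label{sec:ode}
In the time $t=\mu n$, the mean dynamics are
\begin{equation}\label{eq:ode}
\dot x_i=g_i-x_i,\qquad \dot p_i=\epsilon\big(\tau_e(x_e)-p_i\big)+\gamma\rho_i\frac{\dot x_i}{x_i}\qquad(i\in e).
\end{equation}
Here $g_j=\pi_j(\lambda_v+\sum_{i\in\In(v)}x_i)$ is the inflow to $j\in\Out(v)$, and $\pi$ responds to the costs $c_i=\ell_e(x_e)+p_i$. For $\beta=\infty$, a solution is a locally absolutely continuous curve that satisfies \eqref{eq:ode} at almost every time with some best response $\pi(t)$. In this subsection one may take $\theta=1$.

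The steady flows form the polytope
\[
\Z=\Big\{z\ge0:\ \sum_{j\in\Out(v)}z_j=\lambda_v+\sum_{i\in\In(v)}z_i\ \text{ at every non-sink node } v\Big\}.
\]
Every $z\in\Z$ has $z_i\le\Lambda$ and $\|z\|_1\le k\Lambda$.

\begin{definition}[\textbf{Planned flow}]
The planned flow of turning ratios $\pi$ is the unique $h\in\Z$ with $h_j=\pi_j(\lambda_v+\sum_{i\in\In(v)}h_i)$ for all $v$ and $j\in\Out(v)$.
\end{definition}

\begin{definition}[\textbf{Perturbed socially optimal load}]
Write $z_v=\sum_{j\in\Out(v)}z_j$. A load $x^*$ is perturbed socially optimal if it minimizes over $\Z$ the convex function
\[
F(z)=\sum_eT_e(z_e)+\Omega(z),\qquad \Omega(z)=\frac1\beta\sum_v\sum_{j\in\Out(v)}z_j\log\frac{z_j}{z_v},
\]
where $\Omega=0$ for $\beta=\infty$. We set $p_i^*=\tau_e(x_e^*)$ for $i\in e$.
\end{definition}

On parallel links, $F$ is the objective of \cite{MKWS} up to a constant. For $\beta=\infty$ it is the total latency. The link loads $x_e^*$ are unique because each $T_e$ is strictly convex.

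\begin{theorem}\label{thm:main}
Let $\beta\in(0,\infty]$ and $\epsilon>0$, and assume \eqref{eq:gain}. From any $x(0)>0$ and any $p(0)$, the system \eqref{eq:ode} has a solution on $[0,\infty)$. Every such solution has the following properties.
\begin{enumerate}
\item[(a)] $x_e(t)\to x_e^*$ on every link $e$.
\item[(b)] If $\beta<\infty$, then $x^*$ is unique and $(x(t),p(t))\to(x^*,p^*)$ exponentially fast.
\item[(c)] If $k\|x(0)\|_1\le\bar x$, then, with $\bar m=\max_em_e(\bar x)$,
\begin{multline*}
\int_0^\infty\Big[\epsilon\big(F(h(t))-F(x^*)\big)+\frac L2\KL(h(t)\|x(t))\Big]dt\\
\le\bar x\Big[2\|p(0)\|_\infty+4\bar m+\gamma+\gamma\log^+\frac{\Lambda}{\min_ix_i(0)}\Big].
\end{multline*}
\end{enumerate}
\end{theorem}

Part (c) bounds, over the infinite horizon, the excess cost of the planned flow and its mismatch with the actual load. The bound does not involve $\beta$. At a given depth $k$, the number of links enters only through the logarithm of the smallest initial load.

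Tolls can be negative, but $\dot x_i/x_i\ge-1$ gives $p_i(t)\ge\min\{p_i(0),-\gamma k/\epsilon\}$. To avoid payments to travelers, one can add to each posted toll a fixed difference of node potentials that is large on every arc. This leaves the turning ratios unchanged.

The proof of Theorem~\ref{thm:main} has three parts.

\emph{Part 1:} We describe the travelers by the concave function $\varphi(c)=\sum_v\lambda_vV_v(c)$. This duality is standard \cite{Aka,BC}.

\begin{lemma}\label{lem:dual}
Let $h$ be the planned flow of a response to $c$.
\begin{enumerate}
\item[(a)] $\varphi(c)=\min_{z\in\Z}\{c\cdot z+\Omega(z)\}$, and $h$ attains the minimum. If $\beta<\infty$, then $h$ is the only minimizer, $h>0$, and $h=\nabla\varphi(c)$ is globally Lipschitz in $c$.
\item[(b)] Along an absolutely continuous curve $c(t)$, we have $\frac d{dt}\varphi(c)=h\cdot\dot c$ almost everywhere.
\item[(c)] Let $z^*$ minimize $U+\Omega$ over $\Z$, where $U$ is differentiable at $z^*$, and let $c^*=\nabla U(z^*)$. Then $z^*$ minimizes $c^*\cdot z+\Omega(z)$, and
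\begin{equation}\label{eq:B}
B(c):=c\cdot z^*+\Omega(z^*)-\varphi(c)
\end{equation}
satisfies $0\le B(c)\le(c-c^*)\cdot(z^*-h)$.
\end{enumerate}
\end{lemma}

\emph{Part 2:} Planned and actual flows pass through the same turning ratios. The data processing inequality therefore applies at every node.

\begin{lemma}[\textbf{Junction inequality}]\label{lem:junction}
Let $\pi$ be any turning ratios, with planned flow $h$. For arc outflows $y>0$, let $g_j=\pi_j(\lambda_v+\sum_{i\in\In(v)}y_i)$. If $w,w'\ge0$ and $w_j'\le w_i$ whenever $i\to j$, then
\[
\sum_jw_j'\kl(h_j,g_j)\le\sum_iw_i\kl(h_i,y_i).
\]
\end{lemma}

\emph{Part 3:} Take $z^*=x^*$ and $c_i^*=m_e(x_e^*)$ in \eqref{eq:B}. Our Lyapunov function is $W=B(c)+S(x)$, where
\[
S(x)=\gamma\sum_i\rho_i\kl(x_i^*,x_i)+\sum_e\int_{x_e^*}^{x_e}(u-x_e^*)\ell_e'(u)\,du\ \ge0 .
\]
Let $D(z,x)=\sum_e[T_e(z_e)-T_e(x_e)-m_e(x_e)(z_e-x_e)]\ge0$.

\begin{lemma}[\textbf{Dissipation}]\label{lem:diss}
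Assume \eqref{eq:gain}. At almost every time at which $\max_ex_e\le\bar x$, and at every such time if $\beta<\infty$,
\[
\dot W\le-\epsilon\big[F(h)-F(x^*)+B(c)+D(x^*,x)\big]-\frac L2\KL(h\|x).
\]
\end{lemma}

The surcharge contributes $\gamma\rho_i(1-h_i/x_i)(g_i-x_i)$ to $\dot W$. This is at most $\gamma\rho_i[\kl(h_i,g_i)-\kl(h_i,x_i)]$, a weighted difference between the mismatch entering the arc and the mismatch leaving it. Since ranks fall along routes, Lemma~\ref{lem:junction} bounds the sum by $-\gamma\KL(h\|x)$. This margin absorbs the delayed effects of the latencies and of the marginal-cost term.

\subsection{Convergence of the stochastic updates}\label{sec:stoch}
The same Lyapunov function controls \eqref{eq:X}--\eqref{eq:P}.

\begin{theorem}\label{thm:stoch}
Fix $\beta<\infty$, $\epsilon>0$, a gain satisfying \eqref{eq:gain}, and an initial state with $X(0)>0$. There are $\mu_0,C>0$ such that, for all $\mu\le\mu_0$ and $a=\epsilon\mu$,
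\[
\limsup_{n\to\infty}\E\big[\|X(n)-x^*\|^2+\|P(n)-p^*\|^2\big]\le C\mu .
\]
Hence the squared error exceeds $\delta>0$ with asymptotic probability at most $C\mu/\delta$.
\end{theorem}

The constants may depend on all the fixed data, including $\beta$. The one new obstacle is the singularity of the logarithm at zero, which the next lemma removes.

\begin{lemma}\label{lem:compact}
In the setting of Theorem~\ref{thm:stoch}, there is a compact subset of $(0,\infty)^\A\times\R^\A$ that contains $(X(n),P(n))$ for all $n$, all realizations, and all $\mu\le\min\{1/(2\theta),1/\epsilon\}$.
\end{lemma}

A load can become tiny only over a long period. Over such a period the surcharges telescope, so the average tolls are moderate. Moderate tolls send a definite share of traffic to every arc.

\subsection{Links with finite capacity}\label{sec:cap}
We now let congestion slow the discharge, using the link model of \cite{CM}. There is one destination. Link $e$ has outflow $y_e=\psi_e(x_e)$, where $\psi_e$ is $C^2$, bounded and strictly concave on $[0,\infty)$, with $\psi_e(0)=0$ and $\psi_e'>0$. Its latency is now $\ell_e(x)=x/\psi_e(x)$, by Little's law, and need not be convex.

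A steady flow $z_e$ has total latency $T_e(z_e)=\psi_e^{-1}(z_e)$, which is infinite at or above capacity. We assume the demand is \emph{feasible}, meaning that $F$ is finite somewhere on $\Z$. Then $F$ has a unique minimizer $y^*$, and we set $x_e^*=\psi_e^{-1}(y_e^*)$. The marginal social cost at load $x$ is $m_e(x)=1/\psi_e'(x)$. With $g$ as in Lemma~\ref{lem:junction}, consider
\begin{equation}\label{eq:cap}
\begin{aligned}
\dot x_e&=g_e-y_e,\\
\dot p_e&=\frac{\min\{m_e(x_e),\sqrt{1+t}\}-\ell_e(x_e)-p_e}{1+t}+2\rho_e\Big(\frac{g_e}{y_e}-1\Big).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:cap}
Consider any acyclic single-destination network with such links, any feasible demand, and any $\beta\in(0,\infty]$. From any $x(0)>0$ and any $p(0)$, the system \eqref{eq:cap} has a solution on $[0,\infty)$, and every such solution satisfies $x(t)\to x^*$.
\end{theorem}

Each link uses only a clock, its rank, its outflow function and its own traffic. A universal gain is possible because Little's law forces $0\le\psi_e\ell_e'\le1$. Since the loads converge, the truncation in \eqref{eq:cap} is eventually inactive.

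\subsection{Instability of other tolling rules}\label{sec:neg}
We return to the load dynamics $\dot x_i=g_i-x_i$, with $\beta<\infty$.

\begin{definition}[\textbf{Aggregate marginal-cost controller}]
Let $\hat x=(x_e)_e$ be the vector of total link loads. An aggregate marginal-cost controller is a finite-dimensional $C^1$ system
\[
\dot\omega=\Gamma(\omega,\hat x),\qquad p=\Theta(\omega,\hat x)\in\R^\A,
\]
with the following property. For $\hat x$ near the optimum, it has a $C^1$ family of rest points $\omega^\circ(\hat x)$ at which $\partial_\omega\Gamma$ is invertible and $p_i=\tau_e(x_e)$ for all $i\in e$.
\end{definition}

Such a controller may be centralized. Examples are the rule of \cite{MKWS}, memoryless marginal-cost tolls as in \cite{CM}, and our own rule with total loads in place of arc loads.

\begin{theorem}\label{thm:neg}\hfill
\begin{enumerate}
\item[(a)] There are a number $\beta_0$ and a network with one origin, one destination and $\ell_e(x)=x$ on all links, with the following property. For $\gamma=0$, the fixed point $(x^*,p^*)$ of \eqref{eq:ode} is linearly unstable for all $\beta\ge\beta_0$ and all $\epsilon>0$.
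\item[(b)] Let $s\in C^1(0,\infty)$ with $s'>0$, and let the link costs, tolls included, be $c_e=b_e+s(x_e)$ for constants $b_e$. If $s(x)=K\log x+\mathrm{const}$, then on every acyclic single-destination network, for all demands, $b$ and $\beta$, the load dynamics on $x>0$ has a globally asymptotically stable fixed point. For any other $s$, some such network has a fixed point that is linearly unstable for all large $\beta$.
\item[(c)] There is a network with twelve links, two destinations and $\ell_e(x)=x$, whose optimum does not depend on $\beta$, with the following property. Under any given aggregate marginal-cost controller, the optimum is linearly unstable for all large $\beta$.
\end{enumerate}
\end{theorem}

Part (a) shows that the rule of \cite{MKWS} must be changed. Part (b) singles out the logarithm. Part (c) shows that, within this class of controllers, a guarantee uniform in $\beta$ is impossible from total loads alone.

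\section{A Worked Example}\label{sec:example}

We illustrate the mechanism on the networks used for Theorem~\ref{thm:neg}(a) and (b). Two identical disjoint corridors join an origin with demand $2y$ to a destination. Each corridor has $2r$ stages in series. Each of the first $r$ stages has $n_1$ parallel links, and each of the last $r$ has $n_2$. With a common cost $s(x)$, the symmetric fixed point has link loads $x'=y/n_1$ and $x''=y/n_2$.

Multiply the loads of stage $l$ by $1+u_l$ in one corridor and by $1-u_l$ in the other. Let $\kappa_l$ be the value of $xs'(x)$ at stage $l$, so that it equals $\kappa'=x's'(x')$ upstream and $\kappa''=x''s'(x'')$ downstream. To first order, the corridor costs change by $\pm\sum_l\kappa_lu_l$, and
\[
\dot u_l=u_{l-1}-u_l\quad(1\le l\le2r),\qquad u_0=-\beta\sum_{l=1}^{2r}\kappa_lu_l .
\]
Put $q=1/(1+\sigma)$. Then $u_l=q^l$ is an eigenvector with eigenvalue $\sigma$ whenever
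\begin{equation}\label{eq:char}
G(\sigma)=-\frac1\beta,\qquad G(\sigma):=\sum_l\kappa_lq^l=(q+\dots+q^r)(\kappa'+\kappa''q^r).
\end{equation}
The function $G$ vanishes at $\sigma_0=(\kappa''/\kappa')^{1/r}\exp(\mathrm i\pi/r)-1$. This point has positive real part exactly when
\begin{equation}\label{eq:secant}
(\kappa''/\kappa')^{1/r}\cos(\pi/r)>1 .
\end{equation}

For a lane drop, take $s(x)=x$, $y=1$, $n_1=2$, $n_2=1$ and $r=8$. Then \eqref{eq:secant} holds because $\cos^8(\pi/8)=((2+\sqrt2)/4)^4>0.53$. We get $\sigma_0\approx0.0075+0.417\,\mathrm i$. For large $\beta$, traffic swings between the corridors with growing amplitude. The period is about $15$, close to the mean trip duration of $16$.

Now add the surcharge, with the marginal-cost term switched off ($\epsilon=0$). This replaces $\kappa_l$ by $\kappa_l+\gamma(17-l)$, a nonincreasing sequence once $\gamma\ge1/2$. With $\kappa_{17}=0$, summation by parts gives
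\[
\sigma\sum_l\kappa_lq^l=\sum_l(\kappa_l-\kappa_{l+1})(1-q^l).
\]
The right side has nonnegative real part when $\operatorname{Re}\sigma>0$, so it cannot equal $-\sigma/\beta$. No mode of this type grows, for any $\beta$. The gain needed for this local effect is far below \eqref{eq:gain}, which guards against all transients.

\section{Conclusions and Future Work}\label{sec:conclusion}

Marginal-cost tolls have the right fixed point under en-route rerouting, but that point can be unstable. A logarithmic surcharge that is steeper upstream restores global convergence when each destination's routes are acyclic, however sharply travelers respond to costs.

We do not claim that the gain \eqref{eq:gain} is the smallest possible, and it would be useful to know how fast it must grow with the rank. Other open problems are to extend Theorem~\ref{thm:cap} to several destinations and to spillback, and to allow cyclic routes without counting the links already traveled.

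\appendix

\section{Standard results}\label{app:standard}

\textbf{(A1)} The function $\kl$ is nonnegative, jointly convex and positively homogeneous. It is therefore subadditive. It satisfies $(u-w)^2\le2\max\{u,w\}\kl(u,w)$. For $y>0$, and either $g>0$ or $g=h=0$,
\begin{equation}\label{eq:tangent}
(1-h/y)(g-y)\le\kl(h,g)-\kl(h,y).
\end{equation}
Indeed, for $g>0$ the right side minus the left side is $h\,(g/y-1-\log(g/y))$. So the inequality is strict if $h>0$ and $g\ne y$. For $g=h=0$ both sides equal $-y$.

\textbf{(A2)} \cite[\S7]{Fil}. Consider a differential inclusion on an open subset of $\R^d$ whose right side is upper semicontinuous with nonempty compact convex values. It has a solution from every initial point. A solution that stays in a compact subset over a bounded time interval can be continued.

\textbf{(A3)} If a real monic polynomial $\sum_{l=0}^Na_l\sigma^{N-l}$ has all its roots in the open left half-plane, then all $a_l>0$ and $a_l^2\ge a_{l-2}a_{l+2}$ for $2\le l\le N-2$. Indeed, by the Hermite--Biehler theorem \cite[Ch.~XV]{Gan}, the coefficients of each parity form a real-rooted polynomial, to which Newton's inequalities apply.

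\section{Proofs}

\subsection{Proof of Lemma \ref{lem:dual}}
(a) For $z\in\Z$, flow conservation gives
\[
c\cdot z-\varphi(c)=\sum_v\sum_{j\in\Out(v)}z_j(c_j+V_{j^+}-V_v).
\]
For $\beta=\infty$, each term is nonnegative, and each vanishes when $z=h$. For $\beta<\infty$, Definition~\ref{def:br} yields
\[
c\cdot z+\Omega(z)-\varphi(c)=\frac1\beta\sum_v\sum_{j\in\Out(v)}\kl(z_j,\pi_jz_v)\ge0,
\]
with equality only for $z=h$. Here $h>0$, since $\pi>0$ and every node is reachable from some demand. Unrolling the recursion writes $-\beta V_v$ as a log-sum-exp of linear functions of $c$, one for each path. Hence $\varphi$ is smooth with bounded Hessian. The identity $\nabla\varphi=h$ follows from (b).

(b) By the minimum formula, $\varphi$ is Lipschitz, so $\varphi(c(t))$ is absolutely continuous. Fix a time $t$ at which both it and $c$ are differentiable. The function $t'\mapsto c(t')\cdot h(t)+\Omega(h(t))-\varphi(c(t'))$ is nonnegative and vanishes at $t$. Its derivative there is zero.

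(c) For $z\in\Z$ and $0<\alpha<1$, optimality of $z^*$ and convexity of $\Omega$ give
\[
0\le U(z^*+\alpha(z-z^*))-U(z^*)+\alpha\big(\Omega(z)-\Omega(z^*)\big).
\]
Divide by $\alpha$ and let $\alpha\to0$ to obtain $\Omega(z^*)-\Omega(z)\le c^*\cdot(z-z^*)$. By (a), $B\ge0$ and
\begin{equation}\label{eq:Bid}
B(c)=c\cdot(z^*-h)+\Omega(z^*)-\Omega(h).
\end{equation}
Taking $z=h$ gives the upper bound. \qed

\subsection{Proof of Lemma \ref{lem:junction}}
Fix a non-sink node $v$. Homogeneity and subadditivity of $\kl$, with $\kl(\lambda_v,\lambda_v)=0$, give
\[
\sum_{j\in\Out(v)}\kl(h_j,g_j)=\kl\Big(\lambda_v+\sum_{i\in\In(v)}h_i,\ \lambda_v+\sum_{i\in\In(v)}y_i\Big)\le\sum_{i\in\In(v)}\kl(h_i,y_i).
\]
Multiply by $\max_{j\in\Out(v)}w_j'$, which is at most $w_i$ for each $i\in\In(v)$, and sum over $v$. \qed

Every node has positive demand or an incoming arc. Thus $g_j=0$ forces $\pi_j=0$ and $h_j=0$, so \eqref{eq:tangent} applies to every arc and every link.

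\subsection{Proof of Lemma \ref{lem:diss}}
For $i\in e$, put $R_i=\gamma\rho_i\dot x_i/x_i+\ell_e'(x_e)\dot x_e$ and $m_i=m_e(x_e)$. By \eqref{eq:ode}, $\dot c=R+\epsilon(m-c)$. Lemma~\ref{lem:dual}(b) gives $\dot B=(x^*-h)\cdot\dot c$, and direct differentiation gives $\dot S=(x-x^*)\cdot R$. Hence
\begin{equation}\label{eq:Wdot}
\dot W=(x-h)\cdot R+\epsilon(x^*-h)\cdot(m-c).
\end{equation}

The first term equals
\[
\sum_i\gamma\rho_i\Big(1-\frac{h_i}{x_i}\Big)(g_i-x_i)+\sum_e\tau_e(x_e)\Big(1-\frac{h_e}{x_e}\Big)(g_e-x_e).
\]
Since $xm_e'=2\tau_e+x^2\ell_e''$, we have $0\le\tau_e(x_e)\le L/2$. By \eqref{eq:tangent} and subadditivity, the summand for link $e$ is at most $\frac L2\kl(h_e,g_e)\le\frac L2\sum_{i\in e}\kl(h_i,g_i)$. Apply \eqref{eq:tangent} to the arcs, and then Lemma~\ref{lem:junction} with $w_j'=\gamma\rho_j+L/2$ and $w_i=\gamma(\rho_i-1)+L/2$. This gives
\begin{equation}\label{eq:first}
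\begin{aligned}
(x-h)\cdot R&\le\sum_j\Big(\gamma\rho_j+\frac L2\Big)\kl(h_j,g_j)-\sum_i\gamma\rho_i\kl(h_i,x_i)\\
&\le-\Big(\gamma-\frac L2\Big)\KL(h\|x).
\end{aligned}
\end{equation}

For the second term, the definition of $D$ gives
\[
(x^*-h)\cdot m=\sum_e\big[T_e(x_e^*)-T_e(h_e)\big]-D(x^*,x)+D(h,x).
\]
Combining this with \eqref{eq:Bid},
\begin{equation}\label{eq:second}
(x^*-h)\cdot(m-c)=F(x^*)-F(h)-B(c)-D(x^*,x)+D(h,x).
\end{equation}
The function $Lu\log u-T_e(u)$ is convex on $[0,\bar x]$, and this interval contains $h_e$ and $x_e$. Therefore $D(h,x)\le L\sum_e\kl(h_e,x_e)\le L\KL(h\|x)$. Substitute \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:Wdot}, and use $\gamma-L/2-\epsilon L\ge L/2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Let $H=\sum_i\rho_ix_i$. New traffic enters at rank at most $k$, and traffic leaving an arc exits or moves to a lower rank. So
\[
\dot H\le k\Lambda-\|x\|_1\le k\Lambda-H/k .
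\]
Thus $x$ is bounded, and $\|x\|_1\le H\le\bar x$ from some time $t_0$ on. If $k\|x(0)\|_1\le\bar x$, then $t_0=0$. Also $x_i(t)\ge x_i(0)\exp(-t)$, and $b_i=p_i-\gamma\rho_i\log x_i$ satisfies
\begin{equation}\label{eq:b}
\dot b_i=\epsilon\big(\tau_e(x_e)-\gamma\rho_i\log x_i-b_i\big).
\end{equation}
So solutions stay in compact subsets of $\{x>0\}$ over bounded times. The right side of \eqref{eq:ode} is affine in $\pi$. The set of responses is nonempty, compact, convex and upper semicontinuous in $c$. Hence (A2) gives global existence.

(a) Since $W\ge0$, Lemma~\ref{lem:diss} gives $\int_{t_0}^\infty D(x^*,x(t))\,dt<\infty$. The integrand is uniformly continuous because $x$ and $\dot x$ are bounded, so it tends to zero. Strict convexity of $T_e$ then gives $x_e\to x_e^*$.

(b) By Lemma~\ref{lem:dual}(a) and (c), $x^*=\nabla\varphi(c^*)$. So $x^*$ is unique and positive. The function $B$ is nonnegative and its gradient $x^*-h$ is globally Lipschitz. Therefore $\|h-x^*\|^2\le C\,B(c)$ for a constant $C$. On any compact set of positive loads, $S(x)$ lies between two positive multiples of $\|x-x^*\|^2$, and (A1) bounds $\|x-h\|^2$ by a multiple of $\KL(h\|x)$. So $W$ is at most a multiple of $B+\KL(h\|x)$ there. By Lemma~\ref{lem:diss}, for each such set there is $\nu>0$ with
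\begin{equation}\label{eq:strict}
W\ge\nu\|x-x^*\|^2,\qquad \dot W\le-\nu W\quad\text{when }H\le\bar x .
\end{equation}
After $t_0$ we have $S(x)\le W(t_0)$, which confines $x$ to such a set. Hence $x\to x^*$ exponentially. By \eqref{eq:b}, $p\to p^*$ exponentially as well.

(c) By Lemma~\ref{lem:diss}, the integral is at most $W(0)$. Lemma~\ref{lem:dual}(c) gives $B(c(0))\le2k\Lambda(\|p(0)\|_\infty+\bar m)$. The second sum in $S(x(0))$ is at most $\bar m\sum_e|x_e(0)-x_e^*|\le2\bar m\bar x$. The first is at most
\[
\gamma k\Big(k\Lambda\log^+\frac{\Lambda}{\min_ix_i(0)}+\|x(0)\|_1\Big).
\]
Add these three bounds, and use $k^2\Lambda\le\bar x$ and $k\|x(0)\|_1\le\bar x$. \qed

\subsection{Proof of Lemma \ref{lem:compact}}
The constants below do not depend on $\mu$, on the realization, or on the integer $J$ chosen at the end. As in the preceding proof, $H(n)=\sum_i\rho_iX_i(n)$ satisfies
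\begin{equation}\label{eq:Hn}
H(n+1)\le\Big(1-\frac{\mu}{\theta k}\Big)H(n)+\mu\theta k\Lambda .
\end{equation}
So the loads are bounded above. Next, $X_i(n+1)/X_i(n)\ge1-\mu\theta\ge\exp(-2\mu\theta)$. With \eqref{eq:P}, this gives $P_i(n)\ge\min\{P_i(0),-2\theta\gamma k/\epsilon\}$. Finally, $b_i(n)=P_i(n)-\gamma\rho_i\log X_i(n)$ satisfies
\begin{equation}\label{eq:bn}
\begin{aligned}
b_i(n+1)&=b_i(n)+a\big(\tau_e(X_e(n))-P_i(n)\big)\\
&=(1-a)b_i(n)+a\big(\tau_e(X_e(n))-\gamma\rho_i\log X_i(n)\big).
\end{aligned}
\end{equation}
By the second line, $b$ is bounded below. It is also bounded above if the loads are bounded away from zero, so it remains to prove such a bound.

Call $Q=2k\lceil1/\mu\rceil$ consecutive steps a \emph{block}, so that $2k\le\mu Q\le4k$. Over a block, any mass on an arc retains at least the fraction $\eta=\exp(-8\theta k)$. Choose $J\ge1$ with $\eta^J\le\min_iX_i(0)$. Suppose that $n^*$ is the first time at which some load is below $\eta^{2J}$. Then $n^*>JQ$, and the second line of \eqref{eq:bn} gives $b_i(n)\le C_1J$ for $n\le n^*$.

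Sum the first line of \eqref{eq:bn} over the $J$ blocks preceding $n^*$. Since $aJQ\ge2\epsilon kJ$, the average of each $P_i$ over these blocks is bounded above independently of $J$. Tolls are bounded below, so the average of $\|P\|_1$ is at most a constant $C_2$. Hence, in one of these blocks, at least half of the steps have $\|P\|_1\le2C_2$. At those steps all costs are bounded, so all turning ratios are at least a constant $\pi_0>0$. Divide those steps, in time order, into $k$ groups of at least $1/\mu$ steps each.

Any arc $i$ ends a path $i_1,\dots,i_d$, with $d\le k$, that starts at a node with $\lambda_v>0$. During the first group, $i_1$ receives mass at least $\pi_0\lambda_v/\theta$. From then until the end of the block, its load is at least $\eta\pi_0\lambda_v/\theta$. By induction, the load of $i_l$ is at least $\lambda_v(\eta\pi_0/\theta)^l$ from the end of group $l$ to the end of the block.

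So all loads are at least a constant $c_0>0$ at the end of that block, and at least $c_0\eta^J$ at time $n^*$. If $J$ is also large enough that $\eta^J\le c_0$, this is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:stoch}}
Use the coordinates $Y=(X,b)$, and let $f$ be the vector field of \eqref{eq:ode} in these coordinates. By Lemma~\ref{lem:compact}, $Y(n)$ stays in a compact convex set with positive loads that does not depend on $\mu$. By \eqref{eq:X} and \eqref{eq:bn}, the increment of $Y$ has norm $O(\mu)$ and conditional mean $\mu f(Y(n))$. By \eqref{eq:Hn}, $H(n)\le\bar x$ after a deterministic time. Since $W$ is $C^2$, Taylor's formula and \eqref{eq:strict} give, from that time on,
\[
\E\,W(Y(n+1))\le(1-\nu\mu)\,\E\,W(Y(n))+O(\mu^2).
\]
Therefore $\limsup_n\E\|X(n)-x^*\|^2=O(\mu)$.

Let $b_i^*=p_i^*-\gamma\rho_i\log x_i^*$. By \eqref{eq:bn},
\[
\|b(n+1)-b^*\|\le(1-a)\|b(n)-b^*\|+aC\|X(n)-x^*\|.
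\]
Taking $L^2$ norms gives $\limsup_n\E\|b(n)-b^*\|^2=O(\mu)$. The same bound follows for $P$, which is a Lipschitz function of $Y$. The last assertion is Markov's inequality. \qed

\subsection{Proof of Theorem \ref{thm:cap}}
The total load grows at most linearly, and $x_e(t)\ge x_e(0)\exp(-\psi_e'(0)t)$. The toll equation is linear in $p$, so (A2), with $t$ as an extra state, gives global existence.

Write $\epsilon=1/(1+t)$ and $\tilde m_e=\min\{m_e(x_e),\epsilon^{-1/2}\}$. Concavity gives $\psi_e\ell_e'=1-x\psi_e'/\psi_e\in[0,1]$. Hence
\[
\dot c_e=\kappa_e(x_e)\Big(\frac{g_e}{y_e}-1\Big)+\epsilon(\tilde m_e-c_e),\qquad \kappa_e:=2\rho_e+\psi_e\ell_e'\in[2\rho_e,2\rho_e+1].
\]
In particular, $\kappa_{e'}\le\kappa_e-1$ whenever $e\to e'$, whatever the loads.

Take $z^*=y^*$ and $c_e^*=m_e(x_e^*)$ in \eqref{eq:B}, and set
\[
W=B(c)+\sum_eS_e(x_e),\qquad S_e(x)=\int_{x_e^*}^x\kappa_e(u)\Big(1-\frac{y_e^*}{\psi_e(u)}\Big)du .
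\]
Each $S_e$ is continuous, vanishes at $x_e^*$, and increases strictly away from $x_e^*$ on either side. Let $\delta=\tilde m-c^*$. As in \eqref{eq:Wdot},
\begin{align*}
\dot W&=\sum_e\kappa_e\Big(1-\frac{h_e}{y_e}\Big)(g_e-y_e)+\epsilon(y^*-h)\cdot(\tilde m-c)\\
&\le-\KL(h\|y)-\epsilon B-\epsilon(y-y^*)\cdot\delta+\epsilon(y-h)\cdot\delta .
\end{align*}
Here we used \eqref{eq:tangent}, Lemma~\ref{lem:junction} with $w'=\kappa$ and $w=\kappa-1$, and Lemma~\ref{lem:dual}(c).

Let $t$ be so large that $\epsilon^{-1/2}\ge1+\max_ec_e^*$. Then $\delta_e$ has the sign of $y_e-y_e^*$. Moreover, $|\delta_e|\le C\epsilon^{-1/2}|y_e-y_e^*|$ for a constant $C$. Indeed, on $x_e\le x_e^*+1$, $m_e$ is a Lipschitz function of $y_e$. Beyond that range, $\delta_e\le\epsilon^{-1/2}$ and $y_e-y_e^*$ is bounded away from zero.

Let $\bar y$ exceed $\Lambda$ and all capacities. Young's inequality and (A1) give
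\[
\epsilon(y_e-h_e)\delta_e\le\frac{(y_e-h_e)^2}{2\bar y}+\frac{\bar y}2\epsilon^2\delta_e^2\le\kl(h_e,y_e)+\frac{C\bar y}2\epsilon^{3/2}(y_e-y_e^*)\delta_e .
\]
So, for almost all large $t$,
\[
\dot W\le-\epsilon\Big[B+\frac12(y-y^*)\cdot\delta\Big]\le0 .
\]
Since $W\ge0$ and $\int\epsilon\,dt=\infty$, the bracket tends to zero along a sequence $t_n\to\infty$. The functions $\psi_e$ and $m_e$ are strictly increasing, and the truncation level is at least $c_e^*+1$. It follows that $x(t_n)\to x^*$ and $W(t_n)\to0$. As $W$ is eventually nonincreasing, $W(t)\to0$. Hence $x(t)\to x^*$. \qed

\subsection{Proof of Theorem \ref{thm:neg}}
(a) Use the lane-drop network of Sec.~\ref{sec:example}. By uniqueness, its symmetric load is $x^*$. Since $\tau_e(x)=x$, the toll perturbation in a mode with exponent $\sigma$ is $\epsilon/(\sigma+\epsilon)$ times the load perturbation. So \eqref{eq:char} becomes
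\[
G(\sigma)=-\frac1\beta\cdot\frac{\sigma+\epsilon}{\sigma+2\epsilon}.
\]
On the right half-plane, the right side is analytic with modulus at most $1/\beta$, for every $\epsilon$. Choose a closed disk around $\sigma_0$ inside that half-plane, with $G\ne0$ on its boundary. Once $1/\beta$ is below the minimum of $|G|$ on the boundary, Rouch\'e's theorem gives an eigenvalue in the disk.

(b) Let $s=K\log x$, absorbing the constant into $b$. Let $z^*$ minimize $U+\Omega$ over $\Z$, where $U(z)=\sum_e[b_ez_e+K(z_e\log z_e-z_e)]$. We have $z^*>0$, because $\Z$ contains a positive vector, $\Omega$ is convex, and $u\log u$ has slope $-\infty$ at zero.

A load is a fixed point exactly when it equals its planned flow. By Lemma~\ref{lem:dual}(a) and (c), $z^*$ is one. For any fixed point $x$, Lemma~\ref{lem:dual}(c) gives $0\le K\sum_e(\log x_e-\log z_e^*)(z_e^*-x_e)$, so $x=z^*$.

The function $W=B(c)+K\KL(z^*\|x)$ vanishes only at $z^*$ and has compact sublevel sets in $\{x>0\}$. As in \eqref{eq:Wdot}, $\dot W=K\sum_e(1-h_e/x_e)(g_e-x_e)$. Since $h>0$, the strict form of \eqref{eq:tangent} and Lemma~\ref{lem:junction} with $w=w'=K$ give $\dot W<0$ unless $g=x$. So $z^*$ is globally asymptotically stable.

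For any other $s$, the continuous function $xs'(x)$ is not constant. Choose $x',x''$ with rational ratio and $x''s'(x'')>x's'(x')$, and then integers $n_1,n_2$ with $n_1x'=n_2x''=:y$. Since $\cos^r(\pi/r)\to1$, condition \eqref{eq:secant} holds for large $r$. Take $b=0$ and apply Rouch\'e's theorem to \eqref{eq:char} as in (a).

(c) Two disjoint corridors of four links each leave a common origin. From the end of each corridor, one link leads to each of two destinations. Each destination has demand $2$ and may use both corridors. By symmetry and uniqueness, every arc has optimal load $1$, for every $\beta$.

Linearize at this load and the corresponding rest point of the controller. For destination $d\in\{1,2\}$, let $u_d$ be the change in the flow sent into the first corridor, so that $-u_d$ is the change for the second. Let $\Delta_d$ be the change in the cost of its first route minus that of its second. The only choice is at the origin, and it gives $u=-\frac\beta2\Delta$. The rest of the system is
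\[
\dot Y=A_0Y+B_0u,\qquad\Delta=C_0Y,
\]
where $Y\in\R^N$ collects the arc loads and controller states. These matrices do not depend on $\beta$. With $M(\sigma)=C_0(\sigma I-A_0)^{-1}B_0$ and $\chi_0(\sigma)=\det(\sigma I-A_0)$, the characteristic polynomial is
\[
\chi=\chi_0\det\Big(I+\frac\beta2M\Big)=\chi_0+\beta\chi_1+\beta^2\chi_2,\qquad\chi_2=\tfrac14\chi_0\det M .
\]

As $\sigma\to\infty$, $M=O(|\sigma|^{-1})$. An input in the direction $(1,-1)$ leaves all total corridor loads unchanged. It changes the loads of the final links by the factor $(1+\sigma)^{-5}$. Costs depend only on total loads, through a transfer matrix that is bounded at infinity. Thus $M(\sigma)(1,-1)^\top=O(|\sigma|^{-5})$. It follows that $\det M=O(|\sigma|^{-6})$ and $\deg\chi_2\le N-6$.

The matrix $A_0$ is block triangular and invertible. At $\sigma=0$, the cost of each link responds to its load with slope $m_e'=2$. Hence $\Delta_d=16(u_1+u_2)+4u_d$. So $M(0)$ is invertible and $\chi_2\not\equiv0$.

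Suppose that, for an unbounded set of $\beta$, all roots of $\chi$ have real part below $1$. Write $\chi(\sigma+1)=\sum_la_l(\beta)\sigma^{N-l}$, and let $d_l$ be the degree of $a_l$ in $\beta$. By (A3), no $a_l$ is the zero polynomial, and $2d_l\ge d_{l-2}+d_{l+2}$. Since $\deg\chi_2\le N-6$, we have $d_0,\dots,d_5\in\{0,1\}$.

In each parity class, the successive differences of the $d_l$ are thus nonincreasing integers, and the first two sum to at most $1$. So the second and all later differences are nonpositive. Hence every $d_l\le1$, which contradicts $\chi_2\not\equiv0$. For all large $\beta$, some eigenvalue therefore has real part at least $1$. \qed

\begin{thebibliography}{99}

\bibitem{Aka} T.~Akamatsu. Decomposition of path choice entropy in general transport networks. \emph{Transportation Science}, 31, 1997.

\bibitem{BC} J.-B.~Baillon and R.~Cominetti. Markovian traffic equilibrium. \emph{Mathematical Programming}, 111, 2008.

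\bibitem{BBT} H.~H.~Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Mathematics of Operations Research}, 42, 2017.

\bibitem{BP} G.~Bianchin and F.~Pasqualetti. Navigation systems may deteriorate stability in traffic networks. arXiv:2003.10018.

\bibitem{Bra} M.~Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. \emph{Queueing Systems}, 22, 1996.

\bibitem{CMSS} C.-Y.~Chiu, C.~Maheshwari, P.-Y.~Su, and S.~Sastry. Dynamic tolling in arc-based traffic assignment models. In \emph{Allerton Conference on Communication, Control, and Computing}, 2023.

\bibitem{CCO} R.~Cominetti, J.~Correa, and N.~Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. \emph{Operations Research}, 70, 2022.

\bibitem{CM} G.~Como and R.~Maggistro. Distributed dynamic pricing of multiscale transportation networks. \emph{IEEE Transactions on Automatic Control}, 2021. arXiv:1902.00946.

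\bibitem{CSADF} G.~Como, K.~Savla, D.~Acemoglu, M.~A.~Dahleh, and E.~Frazzoli. Stability analysis of transportation networks with multiscale driver decisions. arXiv:1101.2220.

\bibitem{Fil} A.~F.~Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{Gan} F.~R.~Gantmacher. \emph{The Theory of Matrices}, volume~2. Chelsea, 1959.

\bibitem{GHSch} L.~Graf, T.~Harks, and J.~Schwarz. Tolls for dynamic equilibrium flows. arXiv:2608.12136.

\bibitem{GHS} L.~Graf, T.~Harks, and L.~Sering. Dynamic flows with adaptive route choice. arXiv:1811.07381.

\bibitem{Krall} V.~Krall et al. Obscuring digital route choice information prevents delay-induced congestion. arXiv:2105.11790.

\bibitem{LS} X.~Lin and N.~B.~Shroff. Utility maximization for communication networks with multipath routing. \emph{IEEE Transactions on Automatic Control}, 51, 2006.

\bibitem{MKWS} C.~Maheshwari, K.~Kulkarni, M.~Wu, and S.~S.~Sastry. Dynamic tolling for inducing socially optimal traffic loads. arXiv:2110.08879.

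\bibitem{MKWS2} C.~Maheshwari, K.~Kulkarni, M.~Wu, and S.~Sastry. Adaptive incentive design with learning agents. \emph{IEEE Transactions on Automatic Control}, 71, 2026. arXiv:2405.16716.

\bibitem{PM} F.~Paganini and E.~Mallada. A unified approach to congestion control and node-based multipath routing. \emph{IEEE/ACM Transactions on Networking}, 17, 2009.

\bibitem{SA} J.~S.~Shamma and G.~Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. \emph{IEEE Transactions on Automatic Control}, 50, 2005.

\bibitem{Thron} C.~D.~Thron. The secant condition for instability in biochemical feedback control. \emph{Bulletin of Mathematical Biology}, 53, 1991.

\end{thebibliography}

\end{document}
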